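\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\def\RR{\mathbb{R}}
\def\CC{\mathbb{C}}
\def\ZZ{\mathbb{Z}}
\def\SS{\mathbb{S}}
\def\PP{\mathbb{P}}
\def\cL{\mathcal{L}}
\def\bj{\mathbf{j}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\arsinh}{arsinh}

\title{Linearized Shallow Networks with Scattered Parameters:\\ Sharp Sobolev Rates for Parameter Spheres,\\ Small Divisors, and Conditioning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linearized ReLU$^k$ networks attain sharp Sobolev rates, up to a saturation order, whenever their inner parameters are quasi-uniform on the sphere. We prove the corresponding theorem, without saturation, for $\tanh$, the logistic function, $\arctan$, softplus and SiLU. Any $n$ parameters with separation $\gtrsim n^{-1/d}$, on any fixed sphere or ellipsoid centered at the origin of $\RR^{d+1}$, give
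$$\|f-f_n\|_{H^s(\Omega)}\lesssim n^{-\frac{r-s}{d}}\|f\|_{H^r(\Omega)},\qquad 0\le s\le r,$$
on every bounded Lipschitz domain $\Omega\subset\RR^d$. No product structure or non-cancellation condition is needed. The same rate holds on compact subsets of every connected analytic hypersurface that crosses the bias axis transversally, provided the intercept avoids a null set described by a small-divisor condition. An example shows that this proviso cannot be dropped in general. For $\tanh$ and antipodally separated parameters on a centered ellipsoid, with weights bounded away from zero, the logarithm of the Gram condition number has exact order $n^{1/d}$. In contrast with hypersurfaces, the worst-case $L^2$ rate over quasi-uniform $\tanh$ parameters in a solid box is exactly $n^{-r/(d+1)}$.
\end{abstract}

\section{Introduction}\label{sec:intro}

Given an activation $\sigma\colon\RR\to\RR$ and a parameter $\theta=(w,b)\in\RR^{d}\times\RR$, write $\phi_\theta(x)=\sigma(w\cdot x+b)$. A set $\Theta$ of $n$ parameters, chosen before the target is known, defines the linearized shallow network
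\begin{equation}
\cL(\Theta)=\operatorname{span}\{\phi_\theta:\theta\in\Theta\}.
\end{equation}
On a bounded Lipschitz domain $\Omega\subset\RR^d$, no $n$-dimensional space has a better order than
\begin{equation}\label{eq:intro-rate}
\inf_{v\in\cL(\Theta)}\|f-v\|_{L^2(\Omega)}\lesssim n^{-\frac rd}\|f\|_{H^r(\Omega)};
\end{equation}
see \cite{Pinkus}. We ask which parameter sets attain \eqref{eq:intro-rate}.

For ReLU$^k$ there is a geometric answer. Liu, Mao and Xu \cite{LiuMaoXu} proved \eqref{eq:intro-rate}, for $r\le(d+2k+1)/2$, whenever $\Theta$ is quasi-uniform on $\SS^d$. For suitable analytic activations an analogous result holds when the \emph{input} also lies on a sphere \cite{MNW,LMX2}. The passage to Euclidean domains in \cite{LiuMaoXu} uses the homogeneity of ReLU$^k$. As Li, Mao and Xu \cite{LMX} point out, this passage is not available for $\tanh$.

The known deterministic results for smooth activations on Euclidean domains therefore use specially arranged parameters. Mhaskar \cite{Mhaskar} takes a grid that shrinks to a point. Petrushev \cite{Petrushev} takes a product of directions and univariate parameters. Li, Mao and Xu \cite{LMX}, whose paper is our starting point, keep the parameters in fixed intervals. They treat product sets in a hyperplane $b=b_0$, under a lower bound on the Taylor coefficients of $\sigma$ at $b_0$, and product sets on the cylinder $|w|=1$ for $\tanh$. They leave conditioning open. Further optimal dictionaries are constructed by Fu and Wang \cite{FuWang}, who also treat random parameters, and by Bi and Deng \cite{BiDeng1}. Deterministic choices for $\tanh$ are studied numerically in \cite{MXX}.

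We prove four results on scattered parameters.
\begin{enumerate}
\item \emph{Spheres.} For $\tanh$ and several other standard activations, \eqref{eq:intro-rate} holds for all $r>0$ and all $n$-point sets with separation $\gtrsim n^{-1/d}$ on a centered sphere of any fixed radius (Theorem~\ref{thm:sphere}). The points need not cover the sphere.
\item \emph{Other hypersurfaces.} The sphere can be replaced by a compact part of any connected analytic hypersurface that crosses the axis $w=0$ transversally, if the intercept satisfies a Diophantine non-cancellation condition (Theorem~\ref{thm:general}). Almost every intercept does. For $\sigma(u)=1/(1+u^2)$, hyperboloids show that the arithmetic of the intercept does matter (Theorem~\ref{thm:hyperboloid}).
\item \emph{Conditioning.} For $\tanh$ and the sets in item 1, assume also antipodal separation and that $|w|$ is bounded below. Then the Gram matrix satisfies $\log\cond G\simeq n^{1/d}$. Moreover, each individual target is approximated as by polynomials of degree $\simeq n^{1/d}$, up to an exponentially small term (Theorem~\ref{thm:cond}).
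\item \emph{Solid boxes.} Quasi-uniform $\tanh$ parameters in a box of $\RR^{d+1}$ guarantee the rate $n^{-r/(d+1)}$, and for some such sets nothing better holds (Theorem~\ref{thm:box}).
\end{enumerate}

Our substitute for homogeneity is analytic continuation in the parameter. By duality, we must show that a functional which nearly annihilates $\cL(\Theta)$ has small moments. Its values on the neurons form an analytic function of $\theta$, whose smallness spreads from $\Theta$ to the complexified hypersurface. On the complexified sphere we find a loop along which exactly one pole of the neuron winds around a projection of $\Omega$, and the residue theorem returns the moments. On a general hypersurface, the two nearest poles give two local coordinates. Their transition map has a multiplier of modulus one, and we use Siegel's theorem \cite{Siegel} to linearize it.

Several ingredients have precedents. The sampling step follows the idea of Yomdin's discrete Remez inequality \cite{Yomdin}. Poles of $\tanh$ in the \emph{input} variable are a standard tool for identifiability \cite{Fefferman,VB}. Small divisors for a pair of crossing analytic arcs go back to Pfeiffer \cite{Pfeiffer}. Ming and Yu \cite{MingYu} obtain ill-conditioning from low-dimensional approximation of the features, as we do in the easy half of Theorem~\ref{thm:cond}. The closest upper bounds on condition numbers are those of Bi and Deng \cite{BiDeng2}, for Gaussian and $\tanh$-difference features on direction--offset grids. Attali \cite{Attali} compares networks with polynomials under a constraint on the outer coefficients, which we do not impose.

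Section~\ref{sec:prelim} contains the sampling tools. The results are stated in Section~\ref{sec:main} and proved in Section~\ref{sec:proofs}. Section~\ref{sec:conclusion} lists what remains open, and the Appendix treats the hyperboloid.

\section{Preliminaries}\label{sec:prelim}

Throughout, $\sigma$ is real analytic on $\RR$ and $\Omega\subset\RR^d$ is a bounded Lipschitz domain. The space of polynomials of total degree at most $N$ is $\PP_N$. The constants $c,C>0$, and those implied by $\lesssim$ and $\simeq$, do not depend on the resolution $m$ or on the target.

A family of finite subsets of a compact set is \emph{quasi-uniform} if its fill distance is at most a constant times its separation. We need less.

\begin{definition}[Admissible]\label{def:adm}
Let $S\subset\RR^{d+1}$ be a connected real-analytic submanifold of dimension $D$. Sets $\Theta_m\subset S$ are admissible if they lie in a fixed compact set $S_0\subset S$ and, for some $\delta>0$,
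$$|\theta-\theta'|\ge\delta/m\quad(\theta\ne\theta'\in\Theta_m),\qquad n:=|\Theta_m|\ge\delta m^D.$$
\end{definition}

Then $n\simeq m^D$. Quasi-uniform sets on a sphere, or on a fixed spherical cap, are admissible with $m\simeq n^{1/d}$. Our constants depend on the sets only through $S_0$ and $\delta$.

Let $K\subset\RR^d$ be a closed ball centered at $0$, let $q\ge0$ be an integer, and put $X=C^q(K)$. For $\Lambda\in X^*$ with $\|\Lambda\|\le1$, set
$$F_\Lambda(\theta)=\Lambda(\phi_\theta).$$
We extend $\Lambda$ complex-linearly. Every compact subset of $\RR^{d+1}$ has a complex neighborhood on which the functions $F_\Lambda$ are holomorphic and uniformly bounded.

\begin{definition}[Stable]\label{def:stable}
The manifold $S$ is stable for $\sigma$ if, for every $K$ and $q$, there are a compact set $S_1\subset S$ and $A,\mu>0$ such that
\begin{equation}\label{eq:stable}
|\Lambda(x^{\bj})|\le A^{|\bj|+1}\Big(\sup_{S_1}|F_\Lambda|\Big)^{\mu}
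\qquad\text{for all multi-indices }\bj\text{ and all }\|\Lambda\|\le1.
\end{equation}
\end{definition}

The following standard estimate results from applying the two-constants theorem in one variable at a time, along a finite chain of charts.

\begin{lemma}[Propagation of smallness]\label{lem:prop}
Let $U$ be a connected complex manifold of dimension $D$. Let $E\subset U$ contain, in some holomorphic chart, a nonempty open subset of $\RR^D$. For every compact $E'\subset U$ there is $\mu\in(0,1]$ such that $\sup_{E'}|F|\le(\sup_E|F|)^\mu$ for all holomorphic $F$ with $|F|\le1$ on $U$.
\end{lemma}

\subsection{Polynomials and analytic functions on scattered points}

We use four known facts. In the first three, $P\in\PP_N$ is a polynomial on $\RR^D$.
\begin{itemize}
\item[(P1)] For a fixed ball $B$, the absolute values of the coefficients of $P$ sum to at most $C^{N+1}\|P\|_{L^2(B)}$.
\item[(P2)] If $E$ is a measurable subset of a cube $Q$, then $\sup_Q|P|\le(4D|Q|/|E|)^N\sup_E|P|$ \cite{BG}.
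\item[(P3)] If $P\not\equiv0$ and $Q$ is a cube of side $\ell$, the points of $Q$ within distance $h$ of $\{P=0\}$ have measure at most $C_D\sum_{j=1}^D(Nh)^j\ell^{D-j}$ \cite{Wongkew}.
\item[(P4)] For $f\in H^r(\Omega)$ and $N\ge1$ there is $P\in\PP_N$ with $\|f-P\|_{H^s(\Omega)}\lesssim N^{-(r-s)}\|f\|_{H^r(\Omega)}$ for $0\le s\le r$ (Jackson). For $\theta$ in a compact set, $\dist_{L^2(\Omega)}(\phi_\theta,\PP_N)\lesssim e^{-cN}$ (Bernstein).
\end{itemize}

By (P1), it suffices to verify \eqref{eq:stable} for the ridge monomials $(\omega\cdot x)^k$ in place of $x^{\bj}$, uniformly for $\omega$ in a nonempty open subset of $\SS^{d-1}$. Indeed, $\omega\mapsto\Lambda((\omega\cdot x)^k)$ is a homogeneous polynomial with coefficients $\binom{k}{\bj}\Lambda(x^{\bj})$.

\begin{lemma}\label{lem:sample}
Let $\Theta_m\subset S$ be admissible and let $S_1\subset S$ be compact. If $\|\Lambda\|\le1$ and $|F_\Lambda|\le e^{-m}$ on $\Theta_m$, then $|F_\Lambda|\le Ce^{-cm}$ on $S_1$.
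\end{lemma}

\begin{proof}
We may assume that $m$ is large. Cover $S_0$ by the images of $[0,1]^D$ under finitely many analytic charts. In each chart, $F=F_\Lambda$ is holomorphic and bounded by a constant $M$ on every polydisc of a fixed radius $r_0$ centered in $[0,1]^D$. One chart contains at least $\delta_1m^D$ points of $\Theta_m$ with mutual distances at least $\delta_1/m$, where $\delta_1\in(0,1)$ is fixed.

Divide $[0,1]^D$ into cubes of side $\ell\le r_0/2$. One of them, $Q$, contains at least $\delta_1(\ell m)^D$ of these points. The open balls of radius $\delta_1/(2m)$ about them are disjoint, so they cover a part of $Q$ of measure at least $2\delta_2|Q|$. Here $\delta_2>0$ does not depend on $\ell$. Put $B=4D/\delta_2$, and fix $\ell$ so small that $B\ell/r_0\le1/2$.

Let $P$ be the Taylor polynomial of $F$ at the center of $Q$, of degree $N=\lfloor\epsilon m\rfloor$. Then $|F-P|\le2M(\ell/r_0)^N$ on $Q$. Hence, at the sample points in $Q$,
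$$|P|\le t:=e^{-m}+2M(\ell/r_0)^N.$$
A point of one of the balls at which $|P|\ge2t$ is within $\delta_1/(2m)$ of $\{P^2=4t^2\}$. By (P3), such points have measure at most $\delta_2|Q|$ if $\epsilon/\ell$ is small. Thus $|P|<2t$ on a subset of $Q$ of measure at least $\delta_2|Q|$, and (P2) gives
$$\sup_Q|P|\le2B^Ne^{-m}+4M2^{-N}.$$
Decrease $\epsilon$ so that $B^\epsilon\le2$. Then $\sup_Q|F|\le Ce^{-cm}$. There are finitely many possible cubes $Q$, and $S$ is connected. Lemma~\ref{lem:prop}, applied along chains of complexified charts, therefore carries the estimate to $S_1$.
\end{proof}

\section{Main results}\label{sec:main}

Call a connected analytic hypersurface $S\subset\RR^{d+1}$ \emph{optimal for $\sigma$} if the following holds for every bounded Lipschitz domain $\Omega$, all admissible $\Theta_m\subset S$ and every $r>0$. For each $f\in H^r(\Omega)$ there is $f_n\in\cL(\Theta_m)$ such that
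\begin{equation}\label{eq:optimal}
\|f-f_n\|_{H^s(\Omega)}\lesssim n^{-\frac{r-s}{d}}\|f\|_{H^r(\Omega)},\qquad0\le s\le r.
\end{equation}
By the \emph{standard activations} we mean
$$\tanh u,\quad\frac1{1+e^{-u}},\quad\frac{u}{1+e^{-u}},\quad\log(1+e^u),\quad\arctan u,\quad\frac1{1+u^2}.$$
All of them satisfy the hypothesis of the first theorem.

\begin{theorem}\label{thm:sphere}
Suppose that $\sigma$ or $\sigma'$ extends to a meromorphic function on $\CC$ whose poles are all purely imaginary and which has at least one simple pole. Then every ellipsoid centered at the origin is optimal for $\sigma$. In particular, the sphere $|w|^2+b^2=R^2$ is optimal for every $R>0$. If $d\ge2$, so is every cylinder $|w|=R$.
\end{theorem}

Products of quasi-uniform directions and quasi-Chebyshev biases contain admissible subsets of the cylinder. Hence Theorem~\ref{thm:sphere} includes \cite[Corollary~2]{LMX}.

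\begin{remark}
Draw $n$ independent points from a bounded density on the sphere. Retain each point that is at distance at least $\delta n^{-1/d}$ from those retained before. For small $\delta$, each point is retained with conditional probability at least $1/2$. So at least $n/4$ points are retained, and \eqref{eq:optimal} holds, with probability at least $1-e^{-n/8}$.
\end{remark}

The next theorem allows the hypersurface to have any analytic shape. Recall that $\alpha\in\RR$ is \emph{Diophantine} if $\dist(k\alpha,\ZZ)\ge ck^{-C}$ for all integers $k\ge1$.

\begin{theorem}\label{thm:general}
Let $b_0\in\RR$. Suppose that $\sigma$ or $\sigma'$ extends meromorphically to an open disc centered at $b_0$ and has exactly two poles $p,\bar p$ there, both simple. Assume that $\alpha=\arg(p-b_0)/\pi$ is Diophantine and that
\begin{equation}\label{eq:noncancel}
\sigma^{(k)}(b_0)\ne0\quad(k\ge0),\qquad
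\lim_{k\to\infty}\Big|\frac{\sigma^{(k)}(b_0)}{k!}\Big|^{1/k}=\frac1{|p-b_0|}.
\end{equation}
Then every connected analytic hypersurface that meets the axis $w=0$ transversally at $(0,b_0)$ is optimal for $\sigma$. For each standard activation, these assumptions hold for almost every $b_0$.
\end{theorem}

The parameters themselves may lie far from $(0,b_0)$. For tensor grids in the hyperplane $b=b_0$, the rate is proved in \cite[Theorem~1]{LMX} under a weaker assumption on $\sigma$. In that flat case the moment equations are diagonal, so small divisors do not accumulate.

\begin{corollary}
Let $\sigma$ be a standard activation, and let $S=\{\varrho(e)e:e\in\SS^d\}$ with $\varrho$ positive and real analytic. Then $RS$ is optimal for $\sigma$ for almost every $R>0$.
\end{corollary}

\begin{proof}
The hypersurface $RS$ meets the bias axis transversally at $b_0=R\varrho(0,\dots,0,1)$.
\end{proof}

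We turn to conditioning. Write $E_N(f)=\dist_{L^2(\Omega)}(f,\PP_N)$.

\begin{theorem}\label{thm:cond}
Let $\sigma=\tanh$, and let $\Theta_m$ be admissible on one of the hypersurfaces of Theorem~\ref{thm:sphere}. Assume also that $|\theta+\theta'|\ge\delta/m$ and $|w|\ge\delta$ for all $\theta=(w,b)$ and $\theta'$ in $\Theta_m$. Then, for all large $m$, the $L^2(\Omega)$ Gram matrix $G_m$ of $(\phi_\theta)_{\theta\in\Theta_m}$ satisfies
\begin{equation}\label{eq:cond}
\exp(cn^{1/d})\le\cond G_m\le\exp(Cn^{1/d}).
\end{equation}
Moreover, for every $f\in L^2(\Omega)$,
\begin{equation}\label{eq:sandwich}
E_{Cm}(f)-e^{-cm}\|f\|_{L^2(\Omega)}\le\dist_{L^2(\Omega)}\big(f,\cL(\Theta_m)\big)\le E_{cm}(f)+e^{-cm}\|f\|_{L^2(\Omega)}.
\end{equation}
\end{theorem}

The last two theorems show the limits of these results. Put
$$\mathcal E_r(\Theta)=\sup_{\|f\|_{H^r(\Omega)}\le1}\dist_{L^2(\Omega)}\big(f,\cL(\Theta)\big).$$

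\begin{theorem}\label{thm:box}
Let $\sigma=\tanh$ and $r>0$, and let $\mathcal B\subset\RR^{d+1}$ be a product of nondegenerate compact intervals. Every quasi-uniform family $\Theta\subset\mathcal B$ satisfies $\mathcal E_r(\Theta)\lesssim|\Theta|^{-r/(d+1)}$. There is a quasi-uniform family in $\mathcal B$, with $|\Theta|\to\infty$, for which
$$\mathcal E_r(\Theta)\gtrsim|\Theta|^{-\frac r{d+1}}.$$
\end{theorem}

\begin{theorem}\label{thm:hyperboloid}
Let $\sigma(u)=1/(1+u^2)$, and let $\Omega$ contain the ball $|x|\le2$. For $b_0>1$ let $S(b_0)$ be the hyperboloid $b=(b_0^2+|w|^2)^{1/2}$.
\begin{enumerate}
\item For almost every $b_0$, the hypersurface $S(b_0)$ is optimal.
\item If $\arctan(1/b_0)/\pi$ is rational with odd denominator, the span of $\{\phi_\theta:\theta\in S(b_0)\}$ is not dense in $L^2(\Omega)$.
\item Fix $r>0$, finite sets $W_m\subset\RR^d$ and numbers $\varepsilon_m\to0$. Let $\Theta_m(b_0)$ consist of the points of $S(b_0)$ with $w\in W_m$. For a residual set of $b_0>1$, no derivative of $\sigma$ vanishes at $b_0$, and yet $\mathcal E_r(\Theta_m(b_0))>\varepsilon_m$ for infinitely many $m$.
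\end{enumerate}
\end{theorem}

\section{Proofs of the main results}\label{sec:proofs}

We first show that a stable hypersurface is optimal. Theorems~\ref{thm:sphere} and~\ref{thm:general} then reduce to the moment estimate \eqref{eq:stable}.

\subsection{Reproduction of polynomials}

\begin{lemma}\label{lem:repro}
Let $S$ be stable, let $\Theta_m\subset S$ be admissible, and let $K\supset\Omega$. For every $P\in\PP_{cm}$ there is $v\in\cL(\Theta_m)$ with
\begin{equation}\label{eq:repro}
\|P-v\|_{C^q(K)}\le Ce^{-cm}\|P\|_{L^2(\Omega)}.
\end{equation}
Consequently, for $f\in H^r(\Omega)$ there is $v\in\cL(\Theta_m)$ with $\|f-v\|_{H^s(\Omega)}\lesssim m^{-(r-s)}\|f\|_{H^r(\Omega)}$ for $0\le s\le r$. In particular, a stable hypersurface is optimal.
\end{lemma}

\begin{proof}
By the Hahn--Banach theorem, $\dist_X(P,\cL(\Theta_m))=\Lambda(P)$ for some $\Lambda$ with $\|\Lambda\|\le1$ and $F_\Lambda=0$ on $\Theta_m$. Lemma~\ref{lem:sample} and \eqref{eq:stable} give $|\Lambda(x^{\bj})|\le CA^{|\bj|+1}e^{-c_1m}$. By (P1),
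$$|\Lambda(P)|\le C^{N+1}e^{-c_1m}\|P\|_{L^2(\Omega)},\qquad P\in\PP_N.$$
This proves \eqref{eq:repro} when $N\le cm$ and $c$ is small. For the second assertion take $q\ge r$, and apply \eqref{eq:repro} to the polynomial in (P4). For bounded $m$ we may take $v=0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:sphere}}

\begin{proof}
By completing the square, a centered ellipsoid can be written as $|Mw|^2+(b+x_0\cdot w)^2=R^2$ with $M$ invertible. Since
$$w\cdot x+b=Mw\cdot M^{-T}(x-x_0)+(b+x_0\cdot w),$$
an affine change of the input reduces this case to the sphere. We show that spheres and cylinders are stable.

Let $T$ be the radius of $K$, put $I=[-T,T]$, and fix $\omega\in\SS^{d-1}$. All constants below are independent of $\omega$.

\textbf{Step 1. The singular parameters.}
On the sphere, consider the circle $\theta(\varphi)=R(\omega\sin\varphi,\cos\varphi)$. Then $\phi_{\theta(\varphi)}(x)=\sigma(u(\varphi,\omega\cdot x))$, where
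$$u(\varphi,t)=R(t\sin\varphi+\cos\varphi)=R\sqrt{1+t^2}\,\cos(\varphi-\arctan t).$$
Let $p=iy$ be a pole, so that $y\ne0$. For $t\in I$, the complex solutions of $u(\varphi,t)=p$ are
$$\varphi=\gamma_{p,j}(t):=\arctan t+\frac\pi2+j\pi-i(-1)^j\arsinh\frac{y}{R\sqrt{1+t^2}},\qquad j\in\ZZ.$$
The arc $\gamma_{p,j}(I)$ is a graph over a real interval that depends only on $j$. These intervals are disjoint, because their length is less than $\pi$. For fixed $j$, different poles give disjoint graphs. The family of arcs is locally finite and avoids the real axis. Its complement $U\subset\CC$ is therefore open, connected, and contains $\RR$.

On the cylinder take $\theta(\varphi)=(R\omega,\varphi)$ and $u(\varphi,t)=Rt+\varphi$. The singular arcs are the disjoint horizontal segments $\gamma_{p,0}(t)=p-Rt$, and their complement $U$ has the same properties.

\textbf{Step 2. Continuation.}
If $\sigma$ satisfies the hypothesis of the theorem, put $\Psi(\varphi,t)=\sigma(u(\varphi,t))$. Otherwise put $\Psi=\sigma'(u)\,\partial_\varphi u$. The function
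$$\Phi(\varphi)=\Lambda\big(\Psi(\varphi,\omega\cdot x)\big)$$
is holomorphic on $U$ and locally bounded there, uniformly in $\Lambda$. On $\RR$ it equals $F_\Lambda(\theta(\varphi))$ or its derivative.

Let $S_1$ be the sphere, or the part $|b|\le1$ of the cylinder, and put $\varepsilon=\sup_{S_1}|F_\Lambda|$. By Lemma~\ref{lem:prop} and Cauchy's estimate, $|\Phi|\le C\varepsilon^{\mu}$ near $\varphi=0$. A second application of Lemma~\ref{lem:prop} gives a bound of this form on any fixed compact subset of $U$.

\textbf{Step 3. A loop around one arc.}
Fix a simple pole $p$, with residue $\varrho\ne0$, and write $\gamma=\gamma_{p,0}$. This map is analytic and injective on $I$, and $\gamma'\ne0$ there. Hence it is biholomorphic on a neighborhood of a thin closed rectangle $V$ that contains $I$ in its interior. We take $V$ so thin that $\gamma(V)$ meets no other singular arc. Then $\gamma(\partial V)\subset U$.

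The identity $u(\gamma(\tau),\tau)=p$ extends from $I$ to $V$. Since $u$ is affine in $t$,
$$u(\gamma(\tau),t)=p+\eta(\tau)(t-\tau),$$
where $\eta=R\sin\gamma$ on the sphere and $\eta=R$ on the cylinder. The function $\eta$ has no zero, since $\sin\gamma=0$ would force $p=\pm R$. For $t\in I$, the only singularity of $\tau\mapsto\Psi(\gamma(\tau),t)$ in $V$ is $\tau=t$. In the two cases of Step~2, the residue theorem gives respectively
$$t^k=-\frac1{2\pi i\varrho}\oint_{\partial V}\tau^k\eta(\tau)\Psi(\gamma(\tau),t)\,d\tau,
\qquad
t^k=\frac1{2\pi i\varrho}\oint_{\partial V}\tau^k\gamma'(\tau)\Psi(\gamma(\tau),t)\,d\tau.$$
Set $t=\omega\cdot x$ and apply $\Lambda$. By Step~2,
$$|\Lambda((\omega\cdot x)^k)|\le C^{k+1}\sup_{\gamma(\partial V)}|\Phi|\le A^{k+1}\varepsilon^{\mu}.$$
Thus $S$ is stable, and Lemma~\ref{lem:repro} completes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:general}}

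We use Siegel's theorem \cite{Siegel} in the following form. Let $h(z)=\lambda z+O(z^2)$ be holomorphic near $0$, where $\lambda=e^{2\pi i\alpha}$ and $\alpha$ is Diophantine. Then there is a holomorphic germ $\psi(\xi)=\xi+O(\xi^2)$ with $h(\psi(\xi))=\psi(\lambda\xi)$.

\begin{proof}
Put $\rho=|p-b_0|$ and $\sigma_k(b)=\sigma^{(k)}(b)/k!$. Subtracting the two principal parts shows that, for complex $b$ near $b_0$ and all $k\ge0$,
\begin{equation}\label{eq:darboux}
\sigma_k(b)=g_k\big[\varrho\,(p-b)^{-k-\nu}+\bar\varrho\,(\bar p-b)^{-k-\nu}\big]+R_k(b),\qquad|R_k(b)|\le C\rho_1^{-k}.
\end{equation}
Here $\rho_1>\rho$, and $-\varrho\ne0$ is the residue at $p$. If the simple poles belong to $\sigma$, then $\nu=1$ and $g_k=1$. If they belong to $\sigma'$, then $\nu=0$ and $g_k=1/\max(k,1)$.

\textbf{Step 1. A triangular system.}
Near $(0,b_0)$, the hypersurface is an analytic graph $b=\beta(w)$. Fix $\omega\in\SS^{d-1}$ and write $b(\eta)=\beta(\eta\omega)$. For small $\eta$,
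$$F_\Lambda(\eta\omega,b(\eta))=\sum_{k\ge0}\Lambda((\omega\cdot x)^k)\,e_k(\eta),\qquad e_k(\eta)=\eta^k\sigma_k(b(\eta)).$$
By \eqref{eq:noncancel}, $e_k$ vanishes at $0$ to order exactly $k$. So there are unique formal expansions $\eta^l=\sum_{k\ge l}B_{k,l}(\omega)e_k(\eta)$, and each $B_{k,l}$ is continuous in $\omega$. If $F_l$ denotes the $l$th Taylor coefficient of $F_\Lambda(\eta\omega,b(\eta))$, then
\begin{equation}\label{eq:triangular}
\Lambda((\omega\cdot x)^k)=\sum_{l\le k}B_{k,l}(\omega)F_l.
\end{equation}
We claim that for each $\omega$ there is $A(\omega)$ such that
\begin{equation}\label{eq:claim}
|B_{k,l}(\omega)|\le A(\omega)^{k+1},\qquad0\le l\le k.
\end{equation}

\textbf{Step 2. Diagonalizing the two poles.}
Both
$$z=\frac{\eta}{p-b(\eta)}\qquad\text{and}\qquad z^*=\frac{\eta}{\bar p-b(\eta)}$$
are local coordinates at $\eta=0$. The map $z\mapsto z^*$ has multiplier $\lambda=(p-b_0)/(\bar p-b_0)=e^{2\pi i\alpha}$. Siegel's theorem provides a local coordinate $\xi$ with
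$$z=\psi(\xi),\qquad z^*=\psi(\lambda\xi),\qquad\eta=(p-b_0)\xi+O(\xi^2).$$
To a sequence $(y_k)_{k\ge0}$ associate the formal series
$$H(z)=\sum_{k\ge0}g_ky_kz^{k+\nu},\qquad G=H\circ\psi=\sum_{j\ge\nu}G_j\xi^j.$$
This correspondence is bijective and triangular. By \eqref{eq:darboux},
\begin{equation}\label{eq:operator}
\eta^\nu\sum_ky_ke_k(\eta)=\varrho\,G(\xi)+\bar\varrho\,G(\lambda\xi)+\mathcal RG(\xi),
\qquad\mathcal RG:=\sum_ky_k\eta^{k+\nu}R_k(b(\eta)).
\end{equation}
The right side is a triangular operator on $G$, and its off-diagonal entries come from $\mathcal R$ alone. Its diagonal entries can be read from the left side:
$$D_j=(p-b_0)^j\sigma_{j-\nu}(b_0)/g_{j-\nu},\qquad j\ge\nu.$$
Choose $\rho/\rho_1<\kappa'<\kappa<1$. By \eqref{eq:noncancel}, $|D_j|\ge c\kappa^j$ for all $j\ge\nu$.

\textbf{Step 3. The remainder.}
Fix $a>0$ so small that $|\psi^{-1}(z)|\le\kappa a$ for $|z|\le\kappa'a$, and that
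$$\max_{|\xi|\le a}|\eta|<\min(1,\rho_1\kappa'a).$$
We also require \eqref{eq:darboux} to hold at $b(\eta)$ for $|\xi|\le a$. If $G=\xi^j$, then $H=(\psi^{-1})^j$, and Cauchy's estimate gives $|g_ky_k|\le(\kappa a)^j(\kappa'a)^{-k-\nu}$. Summing over $k$ yields $|\mathcal R\xi^j|\le C(\kappa a)^j$ for $|\xi|\le a$. Hence the coefficient of $\xi^i$ in $\mathcal R\xi^j$ is at most $C\kappa^ja^{j-i}$ in modulus.

Now take $y_k=B_{k,l}$, with $y_k=0$ for $k<l$. The left side of \eqref{eq:operator} is $\eta^{l+\nu}$, whose $i$th coefficient in $\xi$ is at most $a^{-i}$ in modulus. Therefore $Y_i=(\kappa a)^i|G_i|$ satisfies
$$cY_i\le a^i|D_iG_i|\le1+C\sum_{j<i}Y_j.$$
It follows that $Y_i\le C^{i+1}$, with a new $C$ independent of $l$. Thus $G$ and $H=G\circ\psi^{-1}$ converge and are bounded on fixed discs, uniformly in $l$. Cauchy's estimate for $H$ gives \eqref{eq:claim}.

\textbf{Step 4. Stability.}
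For $A=1,2,\dots$, the sets $\{\omega:|B_{k,l}(\omega)|\le A^{k+1}\text{ for all }l\le k\}$ are closed and cover $\SS^{d-1}$. By Baire's theorem, one of them has an interior point.

Let $S_1$ be a compact neighborhood of $(0,b_0)$ in the hypersurface, and put $\varepsilon=\sup_{S_1}|F_\Lambda|$. Apply Lemma~\ref{lem:prop} to $w\mapsto F_\Lambda(w,\beta(w))$ and then use Cauchy's estimate. This gives $|F_l|\le C^{l+1}\varepsilon^\mu$, uniformly in $\omega$. By \eqref{eq:triangular}, $|\Lambda((\omega\cdot x)^k)|\le C^{k+1}\varepsilon^\mu$ on an open set of directions. So the hypersurface is stable, and it is optimal by Lemma~\ref{lem:repro}.

\textbf{Step 5. Almost every intercept.}
We argue as in \cite[Theorem~3]{LMX}. For a standard activation, the assumption on the poles holds at every real $b_0$ with the same pair $p,\bar p$. The map $b_0\mapsto\alpha$ is a diffeomorphism onto an interval. By the Borel--Cantelli lemma, almost every $\alpha$ is Diophantine and satisfies $|\varrho+\bar\varrho\lambda^j|\ge j^{-2}$ for all large $j$. By \eqref{eq:darboux},
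$$D_j=\varrho+\bar\varrho\lambda^j+O\big(j(\rho/\rho_1)^j\big),$$
so the limit in \eqref{eq:noncancel} holds for these $\alpha$. Finally, the derivatives of $\sigma$ have only countably many real zeros in total.
\end{proof}

\subsection{Proof of Theorem \ref{thm:cond}}

\begin{proof}
Write the hypersurface as $S=\{Q(\theta,\theta)=1\}$, with $Q$ a symmetric bilinear form. Let $v=\sum_{\theta\in\Theta_m}a_\theta\phi_\theta$, where $\max|a_\theta|=1$ is attained at $\theta_*=(w_*,b_*)$. The main task is to prove
\begin{equation}\label{eq:riesz}
\|v\|_{L^2(\Omega)}\ge e^{-Cm}.
\end{equation}
All constants and neighborhoods below can be chosen uniformly, because $\theta_*$ lies in a compact set on which $w\ne0$. Put $a_{-\theta}=-a_\theta$ and $\Theta^\pm=\Theta_m\cup(-\Theta_m)$. The set $\Theta^\pm$ is $\delta/m$-separated.

\textbf{Step 1. A base point adapted to $\theta_*$.}
Let $p_L=i\pi(L-\frac12)$ for $L\ge1$. Write $p=p_1$ and $e=(0,\dots,0,1)$. Choose a multiple $x_*$ of $w_*$ such that the linear function $u(\theta)=w\cdot x_*+b$ satisfies $u(\theta_*)=-|p|^2Q(\theta_*,e)$. The form
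$$B(\theta,\theta')=|p|^2Q(\theta,\theta')+u(\theta)u(\theta')$$
is positive definite, and $B(\theta,\theta)=|p-u(\theta)|^2$ on $S$. Since $B(\theta_*,e)=0$, we have $B(\theta_*,\theta)=y\cdot w$ for some $y\in\RR^d$. Define
$$z_L(\theta)=\frac{w}{p_L-u(\theta)}\in\CC^d,\qquad z_*=z_1(\theta_*),\qquad\ell(z)=\frac{y\cdot z}{y\cdot z_*}.$$
By the Cauchy--Schwarz inequality for $B$,
\begin{equation}\label{eq:peak}
|\ell(z_1(\theta))|\le1\quad\text{on }S,\quad\text{with equality only at }\theta=\pm\theta_*.
\end{equation}
Since $u$ is bounded on $\pm S_0$, it follows that $|\ell(z_L(\theta))|\le\min(\kappa,C/L)$ there for $L\ge2$, with $\kappa<1$. The number $\ell'=\ell(z_1(-\theta_*))$ satisfies $|\ell'-1|=2|p|/|p+u(\theta_*)|\ge c$.

The kernel of the complex differential of $z_1$ at $\theta_*$ is spanned by $\theta_*-pe$. This vector is not tangent to the complexified quadric, because
$$Q(\theta_*,\theta_*-pe)=1-pQ(\theta_*,e)\ne0.$$
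So there is a bounded holomorphic map $\iota$ on a ball $|z-z_*|<2r_0$ with $\iota(z_1(\theta))=\theta$ for $\theta\in S$ near $\theta_*$.

Let $Y$ be a polynomial on $\CC^d$ with $Y(0)=0$ and homogeneous parts $Y_k$. The partial fraction expansion of $\tanh$ gives
\begin{equation}\label{eq:test}
\mathcal T(Y):=\sum_{k\ge1}\frac{Y_k(\partial)v(x_*)}{k!}
=-\sum_{\theta\in\Theta^\pm}a_\theta\sum_{L\ge1}\frac{Y(z_L(\theta))}{p_L-u(\theta)}.
\end{equation}
Here the pole $-p_L$ of $\phi_\theta$ is counted as the pole $p_L$ of $\phi_{-\theta}$.

\textbf{Step 2. A polynomial that isolates $\theta_*$.}
Fix a Schwartz function $\chi$ on $\RR^{d+1}$ with compactly supported Fourier transform and $\chi(0)=1$. Set $\chi_m(\theta)=\chi(Am(\theta-\theta_*))$. By separation, we can fix $A$ so large that
\begin{equation}\label{eq:dominance}
\sum_{\theta\in\Theta^\pm\setminus\{\theta_*\}}\frac{|\chi_m(\theta)|}{|p-u(\theta)|}\le\frac1{2|p-u(\theta_*)|}.
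\end{equation}
Since $\chi$ is entire of exponential type, $|\chi_m\circ\iota|\le e^{Cm}$. A Taylor polynomial $P_0$ of degree $O(m)$ therefore approximates $\chi_m\circ\iota$ within $e^{-m}$ on $|z-z_*|\le r_0$. By (P1), $|P_0|\le e^{C_1m}$ at all points $z_L(\theta)$ with $\theta\in\Theta^\pm$.

Consider the two discs of radius $|1-\ell'|/4$ centered at $1$ and at $\ell'$. The function equal to $1$ on the first and $0$ on the second is approximated by polynomials at a geometric rate (the Bernstein--Walsh theorem \cite{Walsh}). Choose such a polynomial $P_1$, of degree $O(m)$, with error at most $e^{-(C_1+1)m}$. Put
$$Y(z)=\ell(z)^{C_2m}\,P_1(\ell(z))\,P_0(z),$$
where the integer $C_2$ is still to be chosen.

Let $U$ be a sufficiently small neighborhood of $\theta_*$ in $S$, independent of $m$ and $C_2$. By \eqref{eq:peak},
$$|Y(z_*)-1|\le2e^{-m},\qquad|Y\circ z_1|\le|\chi_m|+2e^{-m}\ \text{ on }U\cap\Theta^\pm,\qquad|Y\circ z_1|\le e^{-m}\ \text{ on }(-U)\cap\Theta^\pm.$$
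In all remaining terms of \eqref{eq:test}, we have $|\ell|\le\min(\kappa_1,C/L)$ with a fixed $\kappa_1<1$. Their total is at most $Cne^{Cm}\kappa_1^{C_2m-1}$, where $C$ does not depend on $C_2$. For large $C_2$ this is $O(e^{-m})$. Together with \eqref{eq:dominance}, these estimates give $|\mathcal T(Y)|\ge c$ for large $m$.

\textbf{Step 3. Return to $\Omega$.}
The polynomial $Y$ has degree $O(m)$, and the absolute values of its coefficients sum to $e^{O(m)}$. By Cauchy's estimate, $|v|\ge e^{-Cm}$ somewhere in a fixed small complex ball about $x_*$. On the tube $|\operatorname{Im}x|<c$, the function $v$ is holomorphic and bounded by $Cn$. Lemma~\ref{lem:prop} shows that $|v|\ge e^{-Cm}$ somewhere in a fixed ball compactly contained in $\Omega$. Since $|\nabla v|\le Cn$ on $\RR^d$, \eqref{eq:riesz} follows.

\textbf{Step 4. Conclusion.}
We have $c\le\lambda_{\max}(G_m)\le Cn$, and \eqref{eq:riesz} gives $\lambda_{\min}(G_m)\ge e^{-Cm}$. Choose $N\simeq m$ with $\dim\PP_N<n$. Some unit coefficient vector then gives a network orthogonal to $\PP_N$. By (P4), this network has norm at most $C\sqrt n\,e^{-cN}$. Since $m\simeq n^{1/d}$, we obtain \eqref{eq:cond}.

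The upper bound in \eqref{eq:sandwich} is Lemma~\ref{lem:repro} applied to the orthogonal projection of $f$ onto $\PP_{cm}$. For the lower bound, let $v$ be the orthogonal projection of $f$ onto $\cL(\Theta_m)$. By \eqref{eq:riesz}, its coefficients are at most $e^{Cm}\|f\|_{L^2(\Omega)}$. By (P4), $E_{C'm}(v)\le e^{-m}\|f\|_{L^2(\Omega)}$ for large $C'$. The triangle inequality finishes the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm:box}}

Let $\gamma\in H^{(d-1)/2}(\RR)$ be real, even and supported in $[-T,T]$. Define its \emph{radial lift} $g\in L^2(\RR^d)$ by $\widehat g(\xi)=\widehat\gamma(|\xi|)$. By the Paley--Wiener theorem, $g$ is supported in $|x|\le T$. By the Fourier slice theorem,
\begin{equation}\label{eq:lift}
\int g(x)h(\omega\cdot x)\,dx=\int\gamma(t)h(t)\,dt,\qquad\omega\in\SS^{d-1},\quad h\in C(\RR).
\end{equation}

\begin{proof}
The manifold $\RR^{d+1}$ is stable, because it contains a sphere. Quasi-uniform sets in $\mathcal B$ are admissible with $m\simeq|\Theta|^{1/(d+1)}$. So the upper bound follows from Lemma~\ref{lem:repro}. For the lower bound, we construct a function of frequency $N$ that is orthogonal to a $C/N$-dense set of neurons.

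\textbf{Step 1. The function.}
Fix an integer $M\ge r+(d+1)/2$. For large even $N$, let $T_N$ be the Chebyshev polynomial and put
$$\gamma(t)=T_N(t)(1-t^2)^{M-1/2}\quad(|t|\le1),\qquad\gamma(t)=0\quad(|t|>1).$$
Thus $\gamma(\cos\vartheta)=\cos(N\vartheta)\sin^{2M-1}\vartheta$ for $0\le\vartheta\le\pi$. This formula gives $\|\gamma\|_{L^2}\simeq1$ and, on differentiation, $\|\gamma\|_{H^{M-1}(\RR)}\lesssim N^{M-1}$. Since $\gamma$ is orthogonal to $\PP_{N-2M-1}$,
$$|\widehat\gamma(\xi)|\le\frac{2|\xi|^{N-2M}}{(N-2M)!},$$
which is exponentially small for $|\xi|\le N/4$. The radial lift $g_0$ therefore satisfies
$$\|g_0\|_{L^2}\gtrsim N^{\frac{d-1}2},\qquad\|g_0\|_{H^r}\lesssim N^{r+\frac{d-1}2}.$$
Fix $x_0\in\Omega$ and a small $a>0$, and put $g(x)=g_0((x-x_0)/a)$. Then $g$ is supported in $\Omega$, and $\|g\|_{L^2(\Omega)}\gtrsim N^{-r}\|g\|_{H^r(\Omega)}$.

\textbf{Step 2. The neurons orthogonal to it.}
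Let $J(\zeta)=\zeta-\sqrt{\zeta^2-1}$, with $|J|<1$ off $[-1,1]$. We use the classical formula
$$\int_{-1}^1\frac{T_N(t)\,dt}{(\zeta-t)\sqrt{1-t^2}}=\frac{\pi J(\zeta)^N}{\sqrt{\zeta^2-1}}.$$
By orthogonality, an additional factor $(1-t^2)^M$ in this integral may be replaced by $(1-\zeta^2)^M$. Hence
$$h(\zeta):=\int\frac{\gamma(t)}{\zeta-t}\,dt=(-1)^M\pi2^{1-2M}(1-J^2)^{2M-1}J^{N-2M+1}.$$
For $(w,b)\in\mathcal B$ with $w\ne0$, put $\eta=a|w|$, $b'=b+w\cdot x_0$ and $\zeta_L=(p_L-b')/\eta$, where $p_L=i\pi(L-\frac12)$. By \eqref{eq:lift} and the partial fraction expansion of $\tanh$,
$$F(w,b):=\int_\Omega g\,\phi_{(w,b)}\,dx=-\frac{2a^d}{\eta}\operatorname{Re}\sum_{L\ge1}h(\zeta_L).$$
The number $b'$ stays bounded, and $J(\zeta)=(2\zeta)^{-1}(1+O(\zeta^{-2}))$. So if $a$ is small, we have uniformly
$$\Big|\frac{J(\zeta_L)}{J(\zeta_1)}\Big|\le\min\Big(\kappa,\frac CL\Big)\quad(L\ge2),\qquad
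\partial_b\arg J(\zeta_1)=\operatorname{Im}\frac{1+O(\eta^2)}{p_1-b'}\le-c,$$
with $\kappa<1$. The first estimate shows that the sum equals $h(\zeta_1)(1+o(1))$, uniformly as $N\to\infty$. The second shows that its argument changes by more than $\pi$ along every segment of length $C/N$ in $\mathcal B$ parallel to the bias axis. So $F$ vanishes somewhere on each such segment. For $w=0$ we have $F=0$, because $\int g=0$.

Let $\Theta$ be a maximal $1/N$-separated subset of $\mathcal B\cap\{F=0\}$. It is quasi-uniform in $\mathcal B$, and $|\Theta|\simeq N^{d+1}$. Since $g\perp\cL(\Theta)$, Step~1 gives $\mathcal E_r(\Theta)\gtrsim N^{-r}$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For the standard analytic activations, separated parameters on any centered sphere attain the sharp Sobolev rate on every bounded Lipschitz domain. Thus the geometric principle known for ReLU$^k$ does not depend on homogeneity. It extends to analytic hypersurfaces that cross the bias axis, subject to an arithmetic condition on the intercept, and it fails for $\tanh$ in a solid box.

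Three questions are not settled here. We have no complete classification of optimal hypersurfaces. The upper bound in \eqref{eq:cond} is proved only for weights bounded away from zero. Finally, the lower bound of Theorem~\ref{thm:box} concerns a specially chosen quasi-uniform family, and it does not determine the rate of the Cartesian grid.

\section{Appendix: Resonances on hyperboloids}

\begin{proof}[Proof of Theorem \ref{thm:hyperboloid}]
The first assertion is a case of Theorem~\ref{thm:general}.

For the second, put $\alpha=\arctan(1/b_0)$ and $T=(1+b_0^{-2})^{1/2}<2$. The points of $S(b_0)$ with $w\ne0$ are given by $|w|=\eta=b_0/\sinh\varphi$ and $b=b_0\coth\varphi$, with $\varphi>0$. They satisfy
$$\frac{b-i}{\eta}=T\cosh(\varphi-i\alpha).$$
Now use $\sigma(u)=\operatorname{Im}(u-i)^{-1}$ and the classical formula
$$\int_{-1}^1\frac{\sin(k\arccos x)}{\zeta-x}\,dx=\pi J(\zeta)^k.$$
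With $t=-T\cos\vartheta$ and $0\le\vartheta\le\pi$, we obtain
\begin{equation}\label{eq:resonance}
\int_{-T}^T\sin(k\vartheta)\,\sigma(\eta t+b)\,dt=\frac\pi\eta\,e^{-k\varphi}\sin(k\alpha).
\end{equation}
Suppose that $k\alpha\in\pi\ZZ$ with $k$ odd. Let $\gamma(t)=\sin^{2d+1}(k\vartheta)$ on $[-T,T]$, and $\gamma=0$ elsewhere. This function is even. It is a polynomial multiple of $(T^2-t^2)_+^{d+1/2}$, so it belongs to $H^{(d-1)/2}(\RR)$. It is also a linear combination of the functions $\sin(jk\vartheta)$. By \eqref{eq:lift} and \eqref{eq:resonance}, its radial lift is orthogonal to $\phi_\theta$ for all $\theta\in S(b_0)$ with $w\ne0$, and by continuity also for $w=0$. This lift is nonzero and supported in $\Omega$, which proves the second assertion.

For the third, note that neurons with distinct parameters on $S(b_0)$ are linearly independent. Indeed, since $b>0$, their polar hyperplanes $w\cdot x+b=\pm i$ are distinct, and at most one neuron is constant. Hence $\dist(f,\cL(\Theta_m(b_0)))$ is continuous in $b_0$ for each $f$, and $\mathcal E_r(\Theta_m(b_0))$ is lower semicontinuous. The sets
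$$U_j=\{b_0>1:\ \mathcal E_r(\Theta_m(b_0))>\varepsilon_m\text{ for some }m\ge j\}$$
are therefore open. Each contains the dense set of values in the second assertion, since $\inf_m\mathcal E_r(\Theta_m(b_0))>0$ at those values. Thus $\bigcap_jU_j$ is residual. It remains residual after the countably many zeros of the derivatives of $\sigma$ are removed.
\end{proof}

\end{document}
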